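\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Finite sample breakdown point of Tukey's halfspace median in the presence of ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

For data in general position, Liu, Zuo and Wang expressed the finite sample breakdown point (FSBP) of Tukey's halfspace median through the maximal depths of the projections of the data. Their lower bound treats outliers that all sit at one location. This paper allows arbitrary outliers and tied observations. In every dimension $d\ge3$ the projection formula then fails, and we give a formula that replaces it. The new formula is exact for every data set in dimensions two and three. In every dimension it is exact for arbitrary multiplicities at almost every choice of the distinct data values, and it is a lower bound for all data. In general position it reduces to the projection formula, which is thereby proved against arbitrary contamination. The projection formula can overstate the number of outliers needed by the factor $2-2/d$, and never by more.

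\section{Introduction}

The univariate median stays bounded until the outliers are as numerous as the original observations, whether or not these contain ties. The best known multivariate analogue is the halfspace median of Tukey (1975). Its robustness is usually measured by the finite sample breakdown point of Donoho and Huber (1983).

Donoho and Gasko (1992) showed that this FSBP is at least $1/(d+1)$ in general position, and that it tends to $1/3$ for absolutely continuous centrally symmetric laws. Chen and Tyler (2002) found the maximum bias under symmetry, where a point mass is the worst contamination. Zhu, Jiao and Steinhardt (2020) studied the model in which mass may also be deleted. Dai and Lopez-Pintado (2023) extended the depth-based lower bound to metric spaces.

The closest earlier work is Liu, Zuo and Wang (2016), hereafter LZW. Let $\kappa$ be the smallest maximal depth, counted in observations, among the projections of the data onto hyperplanes. Their Theorem~1 says that the FSBP of $n$ points in general position is $\kappa/(n+\kappa)$. Liu, Luo and Zuo (2016, Lemma~4) proved that this value is an upper bound for all data of full affine dimension.

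Two questions remain. The lower bound of LZW is argued only for repetitions of a single outlier, so one may ask whether scattered outliers do more harm. In addition, general position excludes rounded data, frequency weights and bootstrap resamples.

These questions turn out to be linked. In general position, scattering the outliers gains nothing. With ties it may save almost half of them. For example, the vertices of a tetrahedron have FSBP $1/3$. If each vertex is recorded twice, the projection formula still gives $1/3$, but the true value is $3/11$. Theorem~1 accounts for this with a second integer $\nu$ and the formula
\[
\frac{\min\{\kappa,\nu\}}{n+\min\{\kappa,\nu\}}.
\]

We now give the definitions. Throughout, $d\ge2$, the data are $\X=\{X_1,\dots,X_n\}\subset\R^d$, and observations are counted with multiplicity. The data are in \emph{general position} if any $d+1$ or fewer observations are affinely independent. For a data set $\Z$ and an affine function $f$, let $N_\Z(f)$ be the number of points of $\Z$ at which $f>0$, and write $N=N_\X$. The halfspace depth, as a count, is
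\[
D(x,\Z)=\min\{N_\Z(f): f \text{ affine},\ f(x)>0\}.
\]
Equivalently, it is the least number of points in a closed halfspace with $x$ on its boundary. Let $D^*(\Z)$ be the maximal depth and $\M(\Z)$ the compact convex set on which it is attained. The halfspace median $T^*(\Z)$ is the centroid of $\M(\Z)$ within its affine hull.

We say that \emph{$m$ outliers suffice} if $T^*(\X\cup\Y)$ is unbounded as $\Y$ ranges over all data sets of size $m$. If $m^*$ is the least such $m$, the FSBP is $\varepsilon(T^*,\X)=m^*/(n+m^*)$. Writing $\X_u$ for the orthogonal projection of $\X$ onto $u^\perp$, we put
\[
\kappa=\min_{u\ne0}D^*(\X_u).
\]
In the notation of LZW, $\kappa=n\inf_u\lambda^*(\mathbf X^n_u)$.

A finite family of affine functions \emph{covers} a set if at each point of the set some member is positive. For $2\le s\le d-1$, a \emph{fan of order $s$} consists of affine functions $g_0,\dots,g_s$ whose sum is zero and whose gradients have rank $s$. Any $s$ of these gradients are then independent. The \emph{axis} of the fan is the flat $L=\{g_0=\dots=g_s=0\}$, of dimension $d-s$. The fan covers $\R^d\setminus L$.

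A \emph{frame} is a fan together with affine functions $f_0,\dots,f_{d-s}$ that cover its axis. Let $A_0$ be the set of observations with $g_0>0$ or $f_0>0$. For $1\le i\le s$, let $A_i$ be the set of observations with $g_i>0$. With $a_i=|A_i|$, the \emph{cost} of the frame is
\begin{equation}\label{cost}
\max\left\{a_0,\dots,a_s,\ N(f_1),\dots,N(f_{d-s}),\ \left\lceil\frac{a_0+\dots+a_s}{s}\right\rceil\right\}.
\end{equation}
We let $\nu$ be the least cost of a frame, with $\nu=\infty$ when $d=2$. The last entry of \eqref{cost} is at most $m$ exactly when $\sum_i(m-a_i)\ge m$. This says that the halfspaces of the fan can share $m$ outliers without any of them holding more than $m$ points.

Section~2 contains three preparatory lemmas. Section~3 proves the main theorem and gives examples. Section~4 states what is left open.

\section{Three preparatory lemmas}

We use the following classical facts about a finite family of affine functions.
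\begin{itemize}
\item If it covers a convex set of dimension $k$, then at most $k+1$ members already do (Helly's theorem).
\item If it covers a flat, some nonnegative combination equals $1$ on that flat. If it covers a polytope, some nonnegative combination is at least $1$ on that polytope (Farkas' lemma).
\end{itemize}
Part (i) of the first lemma is the standard argument behind the centerpoint theorem; compare Donoho and Gasko (1992) and the ray basis theorem of Rousseeuw and Ruts (1999). Part (ii) will be our main way of bounding $\kappa$.

\head{Lemma 1} (i) If functions with $N_\Z\le t$ cover $\R^d$, then $D^*(\Z)\le t$. Conversely, if $D^*(\Z)\le t$, there are $d+1$ affine functions with $N_\Z\le t$ and sum $1$. This also holds for $d=1$.

(ii) Suppose that a cover of $\conv\X$ is split into at most $d$ classes. If, for each class, at most $t$ observations make some member of the class positive, then $\kappa\le t$.

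\head{Proof} (i) The first claim follows from the definition of depth. If $D^*(\Z)\le t$, then by compactness finitely many functions with $N_\Z\le t$ cover $\conv\Z$. Finitely many functions with $N_\Z=0$ cover its complement. Apply Helly's theorem and Farkas' lemma, and add zero functions if necessary.

(ii) Take a nonnegative combination $\varphi$ of the cover with $\varphi\ge1$ on $\conv\X$. Collecting terms by class gives $\varphi=\varphi_1+\dots+\varphi_d$ with $N(\varphi_i)\le t$. Replace $\varphi_1$ by $\varphi_1-(\varphi-1)$, which does not increase its count. The $d$ functions now sum to $1$, so their gradients are orthogonal to a common $u\neq0$. They cover $u^\perp$ and have the same counts on $\X_u$ as on $\X$. By (i), $D^*(\X_u)\le t$. \done

A frame covers $\R^d$ by the $d+1$ classes $\{g_0,f_0\},\{g_1\},\dots,\{g_s\},\{f_1\},\dots,\{f_{d-s}\}$. Merging two of them shows that a frame of cost at most $m$ satisfies
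\begin{equation}\label{merge}
\kappa\le\max\{m,\ |A_i\cup A_j|\}\qquad(0\le i<j\le s).
\end{equation}

To pass from deepest points to $T^*$, we use the following observation.
\begin{quote}
(\textbf{E}) Fix $x_0$ and $u\ne0$. Suppose that for all large $R$ there is a $\Y$ of size $m$ such that $\Y$ and some point of $\M(\X\cup\Y)$ lie within distance $1$ of $x_0+Ru$. Then $m$ outliers suffice.
\end{quote}
Indeed, choose $c$ so that $\varphi(x)=u^\top x+c$ is nonnegative on $\X$. For large $R$ it is nonnegative on $\M(\X\cup\Y)\subset\conv(\X\cup\Y)$, and its maximum over $\M(\X\cup\Y)$ tends to infinity. By the Minkowski--Radon centroid inequality, $\varphi(T^*)$ is at least $1/(d+1)$ times that maximum.

The next lemma identifies $\kappa$ as the threshold for outliers at one location. It is due to LZW in general position, and its sufficiency part to Liu, Luo and Zuo (2016) for data of full dimension. We include a short proof for all data.

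\head{Lemma 2} The median can be made unbounded by $m$ copies of a single point if and only if $m\ge\kappa$.

\head{Proof} Let $m\ge\kappa$. Lemma 1(i), applied to an optimal projection $\X_u$, gives functions $f_1,\dots,f_d$ that are constant along $u$, sum to $1$ and have $N(f_i)\le\kappa$. Take $\varphi$ as above, put the outliers at $y=Ru$, and set
\[
f_i'=f_i-|f_i(0)|\,\varphi/\varphi(y).
\]
For large $R$ we have $f_i'(y)\le0$ and $N(f_i')\le\kappa$, and the $f_i'$ cover $\conv\X$. So the contaminated depth is at most $\kappa$ on $\conv\X$. It is at most $m$ outside $\conv\X$, and at least $m$ at $y$. Hence $y$ is deepest, and (\textbf{E}) applies.

Let $m<\kappa$, and suppose that a deepest point lies outside $\conv\X$. The maximal depth is then at most $m$, so $d+1$ functions with contaminated counts at most $m$ cover $\R^d$. One of them is positive at the outliers, and hence at no observation of $\X$. The other $d$ cover $\conv\X$, contrary to Lemma 1(ii). \done

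Our hypothesis in high dimensions concerns only the \emph{support} of $\X$, that is, the set of its distinct values. Call a finite set $V\subset\R^d$ \emph{regular} if, for every fan $g_0,\dots,g_s$ and all vectors $\xi_x\in\R^d$ $(x\in V)$, there are affine functions $e_0,\dots,e_s$ with sum zero such that
\begin{equation}\label{reg}
e_i(x)=\nabla g_i^\top\xi_x\quad\text{whenever }x\in V\text{ and }g_i(x)=0.
\end{equation}
In words, any fan can follow an infinitesimal motion of the points that lie on its hyperplanes.

\head{Lemma 3} Every affinely independent set is regular. For each $k$, the set $\{x_1,\dots,x_k\}$ is regular for Lebesgue almost every $(x_1,\dots,x_k)\in\R^{dk}$.

\head{Proof} For an affinely independent set, interpolate the values $\nabla g_i^\top\xi_x$ at all $x\in V$ by $e_i$ for $1\le i\le s$, and put $e_0=-e_1-\dots-e_s$.

For the second claim, fix $s$ and sets $I_1,\dots,I_k\subset\{0,\dots,s\}$. The fans of order $s$ form an open subset of a vector space. Consider the tuples $(g,x_1,\dots,x_k)$ with $g_i(x_l)=0$ for all $l$ and $i\in I_l$. When $I_l$ is the full index set, one equation for $x_l$ is redundant and may be dropped. The remaining equations for each $x_l$ have independent gradients in $x_l$, so the tuples form a smooth manifold.

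By Sard's theorem, almost every $(x_1,\dots,x_k)$ is a regular value of the projection from this manifold to $\R^{dk}$. This holds simultaneously for the finitely many choices of $s$ and $(I_l)$. Given such a value and a fan $g$, take $I_l=\{i:g_i(x_l)=0\}$. The velocity $(-\xi_{x_l})_l$ lifts to a tangent vector. Its fan component $(e_i)$ has sum zero, and differentiating the defining equations gives \eqref{reg}. \done

\head{Remark 2.1} A sample from an absolutely continuous law is almost surely regular. The same is then true of the support of every resample, and of every version of the sample with integer weights.

\section{FSBP of the halfspace median with ties (Main results)}

Five further lemmas lead to the theorem. Lemma 4 is the lower bound. Lemmas 5--7 construct outliers that attain it, and Lemma 8 compares $\nu$ with $\kappa$.

\head{Lemma 4} If $m<\min\{\kappa,\nu\}$, then the sets $\M(\X\cup\Y)$ with $|\Y|=m$ lie in one bounded set.

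\head{Proof} Let $m<\kappa$. Suppose that $\Z_r=\X\cup\Y_r$, with $|\Y_r|=m$, has a deepest point $\theta_r$, and that $\|\theta_r\|\to\infty$. We construct a frame of cost at most $m$. We pass to subsequences freely and suppress $r$.

We may assume that $t=D^*(\Z)$ is constant. Since $\theta\notin\conv\X$, we have $t\le m$. Take $f_0,\dots,f_d$ with sum $1$ and $N_\Z(f_i)\le t$. We may assume that the set $B_i$ of observations of $\X$ with $f_i>0$ does not depend on $r$.

By Lemma 1(ii), no $d$ of these functions cover $\conv\X$. So there are $p_i\in\conv\X$ with $f_j(p_i)\le0$ for all $j\ne i$. In particular $f_i(p_i)\ge1$, and $B_i\ne\emptyset$. Because the $f_j$ sum to $1$,
\begin{equation}\label{max}
\sum_jb_jf_j(p)\ge b_i\quad\text{if }b_i=\max_jb_j\text{ and }f_j(p)\le0\text{ for all }j\ne i.
\end{equation}
Applying \eqref{max} at the $p_i$ shows that the $f_j$ are linearly independent. They therefore form a basis of the affine functions.

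\medskip
\textbf{Step (a): a subfamily that absorbs the outliers.} For a proper subset $J$ of $\{0,\dots,d\}$, let $\rho_J$ be the distance from $\theta$ to the nonempty polyhedron $C_J=\{f_j\le0,\ j\in J\}$. We may assume that each $\rho_J$ either stays bounded or tends to infinity.

They cannot all stay bounded. If they did, there would be points $q_i$ at bounded distance from $\theta$ with $f_j(q_i)\le0$ for $j\ne i$. For large $r$, some affine $\chi=\sum b_jf_j$ would be positive on $\conv\X$ and negative at every $q_i$. By \eqref{max} at the $q_i$, all $b_j$ would be negative. Then \eqref{max}, applied to $-\chi$, would give $\chi(p_i)<0$ for some $i$, a contradiction.

Choose $J$ minimal under inclusion with $\rho:=\rho_J\to\infty$, and put $s=|J|-1\le d-1$. Let $\pi$ be the point of $C_J$ nearest to $\theta$. The optimality conditions for $\pi$ give
\[
\varphi(x):=(\theta-\pi)^\top(x-\pi)/\rho=\sum_{i\in J}\alpha_if_i(x),\qquad\alpha_i\ge0.
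\]
This function has a unit gradient, and $\varphi(\theta)=\rho$. If $\alpha_i=0$, then $\varphi\le0$ on $C_{J\setminus\{i\}}$, so $\rho_{J\setminus\{i\}}\ge\rho$. By minimality, all $\alpha_i$ are thus positive for large $r$. Also $\varphi(p_j)\le0$ for $j\notin J$, while $\varphi(p_i)>0$ for some $i$ by \eqref{max}. So $\varphi$ vanishes somewhere in $\conv\X$, and its coefficients stay bounded.

For large $r$, the halfspace $\{\varphi>\rho/2\}$ contains $\theta$ and misses $\X$. It therefore contains at least $t$ outliers, each of which makes some $f_i$ with $i\in J$ positive. Hence $\sum_{i\in J}|B_i|+t\le(s+1)t$, that is,
\begin{equation}\label{count}
\sum_{i\in J}|B_i|\le st.
\end{equation}
This excludes $s=0$, since $B_i\neq\emptyset$. It also excludes $s=1$, since we could then put the two functions in one class and obtain $\kappa\le t$.

\medskip
\textbf{Step (b): a fan.} Hoffman's (1952) theorem says that the distance to the solution set of a fixed, finite, solvable system of linear equations and inequalities is at most a constant times the largest violation. Apply it to the system
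\begin{equation}\label{system}
\sum_{i\in J}g_i=0,\qquad g_i\le0\text{ on }\X\setminus B_i\quad(i\in J),
\end{equation}
whose unknowns are the coefficients of the affine functions $g_i$. The functions $h_i=\alpha_if_i$ satisfy the inequalities and have the bounded sum $\varphi$. So there is a solution $(g_i)$ for which the coefficients of $g_i-h_i$ stay bounded.

We claim that the $\nabla g_i$ have rank $s$ for large $r$. If not, then along a subsequence $\sum b_i\nabla g_i=0$ with the $b_i$ not all equal. Since $\sum\nabla g_i=0$, we may normalize to $\min b_i=0$ and $\max b_i=1$. Then $\psi=\sum b_ih_i$ has a bounded gradient.

By minimality of $J$, there are points $z_i\in C_{J\setminus\{i\}}$ at bounded distance from $\theta$. If $b_i=1$, then $\psi(z_i)\ge\varphi(z_i)=\rho-O(1)$. If $b_j=0$, then $\psi(z_j)\le0$. As $\|z_i-z_j\|$ is bounded, this is impossible. Thus $(g_i)_{i\in J}$ is a fan. Fix one large $r$, and let $L$ be the axis.

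\medskip
\textbf{Step (c): a cover of the axis.} By Helly's theorem, at most $d-s+1$ of $f_0,\dots,f_d$ cover $L$. Suppose that this subfamily omits some $f_j$ with $j\notin J$. Then the $f_i$ with $i\ne j$, together with the fan, cover $\R^d$. Putting each $g_i$ in the class of $f_i$ and using \eqref{system} gives $\kappa\le t$, a contradiction.

So $L$ is covered by the $d-s$ functions $f_j$, $j\notin J$, and a single $f_i$ with $i\in J$. Give this $i$ the label $0$. We obtain a frame whose sets $A_l$ lie in the corresponding $B_l$. By \eqref{count}, its cost is at most $t\le m$. \done

For the converse, call a point $y$ on the axis of a frame \emph{remote} if $y\notin\conv\X$ and $f_j(y)<0$ for $1\le j\le d-s$.

\head{Lemma 5} Let a frame have cost at most $m$, where $m<\kappa$. Suppose that every neighborhood of every remote point contains a data set $\Y$ of size $m$ and a point $\theta$ such that
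\begin{itemize}
\item[(\textbf{c1})] at most $m-a_i$ outliers have $g_i>0$, for $1\le i\le s$;
\item[(\textbf{c2})] at most $m-a_0$ outliers have $g_0\ge0$;
\item[(\textbf{c3})] $D(\theta,\X\cup\Y)\ge m$.
\end{itemize}
Then $m$ outliers suffice.

\head{Proof} We first show that the gradients of $g_1,\dots,g_s,f_1,\dots,f_{d-s}$ are independent. If not, they are orthogonal to some $u\ne0$, and we may assume $\nabla f_0^\top u\le0$. If this inequality is strict, the frame covers $\R^d$ without $f_0$, as one sees by moving any point far along $u$. In either case, $\R^d$ is covered by functions that are constant along $u$ and have counts at most $m$. This gives $\kappa\le m$, a contradiction.

We can therefore choose $u$ parallel to $L$ with $\nabla f_j^\top u=-1$ for all $j\ge1$. For $x_0\in L$ and large $R$, the point $y=x_0+Ru$ is remote. Take $\Y$ and $\theta$ within distance $1$ of $y$, and so close to it that $f_1,\dots,f_{d-s}$ are negative on $\Y$.

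For large $M$, the function $f_0+Mg_0$ is negative at every outlier with $g_0<0$. On $\X$ it is positive only within $A_0$, and on $L$ it equals $f_0$. Thus
\[
g_0,\dots,g_s,\quad f_0+Mg_0,\quad f_1,\dots,f_{d-s}
\]
cover $\R^d$. By (\textbf{c1}) and (\textbf{c2}), their contaminated counts are at most $m$. By (\textbf{c3}), $\theta$ is deepest, and (\textbf{E}) applies. \done

Conditions (\textbf{c1}) and (\textbf{c2}) ask us to spread the outliers, and the difficulty is to do so without losing (\textbf{c3}). We give two constructions. The first uses an exchange argument.

\head{Lemma 6} If the support of $\X$ is regular and $\nu\le m<\kappa$, then $m$ outliers suffice.

\head{Proof} Among the frames of all orders with cost at most $m$, choose one that maximizes the \emph{slack} $\sum_{i=0}^s(m-a_i)$. The slack is at least $m$.

\medskip
\textbf{Step (a): clearing the hyperplanes.} Let $V$ be the support and $F=\{x\in V\cap L:f_0(x)\le0\}$. Each $x\in V\setminus F$ lies in some $A_{i(x)}$. For such $x$, choose $\xi_x$ with $\nabla g_i^\top\xi_x=-1$ for all $i\ne i(x)$, so that $\nabla g_{i(x)}^\top\xi_x=s$. Put $\xi_x=0$ on $F$, and take $(e_i)$ from \eqref{reg}.

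By Farkas' lemma, $\sum_{j\ge0}\alpha_jf_j=1$ on $L$ for some $\alpha_j\ge0$. Hence $f=1-\sum_{j\ge1}\alpha_jf_j$ is nonpositive on $F$.

Now replace each $g_i$ by $g_i+\eta e_i$ with $\eta>0$ small, and write $L$ for the axis of this new fan. Each new $g_i$ vanishes on $F$, vanishes nowhere on $V\setminus F$, and is positive on $\X$ only within the old $A_i$.

For large $M$ and each $i$, the function $f^{(i)}=f+Mg_i$ is positive at exactly the same observations as $g_i$. Moreover $f^{(i)},f_1,\dots,f_{d-s}$ cover $L$. So any $g_i$ may be given the label $0$, with $f^{(i)}$ in the role of $f_0$, and no count in \eqref{cost} has increased. We may thus assume that our frame of maximal slack has this form, with $a_i=N(g_i)$ for all $i$ and $a_0=\min_ia_i$.

\medskip
\textbf{Step (b): the exchange.} Fix a remote point $\theta$. Let $U$ be the span of the $g_i$, which is the space of affine functions vanishing on $L$. Let $\mathcal C$ be the convex cone generated by the affine functions $h$ with
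\begin{equation}\label{light}
h(\theta)=0,\qquad N(h)<a_0.
\end{equation}
These functions form a finite union of polyhedral cones, so $\mathcal C$ is polyhedral. We claim that $\mathcal C\cap U=\{0\}$.

If not, choose $h_1,\dots,h_q$ satisfying \eqref{light}, with $q$ minimal, such that $H=h_1+\dots+h_q\in U\setminus\{0\}$. Then
\begin{equation}\label{unique}
\sum_lb_lh_l\in U\quad\text{only if all $b_l$ are equal.}
\end{equation}
Otherwise $\sum(b_l-\min b)h_l$ and $\sum(\max b-b_l)h_l$ would be shorter nonnegative combinations in $U$. Their sum is a positive multiple of $H$, so one of them would be nonzero, against minimality.

Write $H=\sum\beta_ig_i$, and let $\beta_k$ be a largest coefficient. Then $H+\sum_{i\ne k}\gamma_ig_i=0$, where $\gamma_i=\beta_k-\beta_i\ge0$ and some $\gamma_j$ is positive. For small $\eta>0$, Step (a) shows that $g_j'=g_j-\eta\sum_{i\ne j,k}g_i$ has the same sign as $g_j$ at every observation. We have
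\begin{equation}\label{newfan}
h_1+\dots+h_q+\gamma_jg_j'+\sum_{i\ne j,k}(\gamma_i+\eta\gamma_j)g_i=0.
\end{equation}
The last $s$ summands form a basis of $U$. By \eqref{unique}, equation \eqref{newfan} is therefore the only linear relation among its $s+q$ summands, up to scale. All of them vanish at $\theta$, so their gradients have rank $s'=s+q-1$. In particular, $2\le s'\le d$.

Suppose that $s'=d$. Take an affine function that vanishes at $\theta$ and is positive on $\conv\X$, and expand it in the summands of \eqref{newfan}. Subtracting the least coefficient from all coefficients expresses it as a nonnegative combination of at most $d$ summands. These cover $\conv\X$, so $\kappa\le m$, a contradiction.

Hence the summands form a fan of order $s'\le d-1$, whose axis $L'$ satisfies $\theta\in L'\subset L$. Since $s\ge2$, there is an index $i\ne j,k$. By Helly's theorem, $d-s'+1$ of the functions $f^{(i)},f_1,\dots,f_{d-s}$ cover $L'$. They include $f^{(i)}$, because $\theta$ is remote.

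Give the label $0$ to $f^{(i)}$ and to the multiple of $g_i$ in \eqref{newfan}. This produces a frame with all counts at most $m$. In its slack, the term $m-a_k$ is replaced by $q\ge1$ terms $m-N(h_l)$, each greater than $m-a_0\ge m-a_k$. The new frame thus has cost at most $m$ and larger slack. This contradiction proves the claim.

\medskip
\textbf{Step (c): the outliers.} Let $\Gamma=\{v:\nabla h^\top v\le0\text{ for all }h\in\mathcal C\}$. Identify the functions vanishing at $\theta$ with their gradients. The convex cone $\Gamma+(L-\theta)$ then has polar $\mathcal C\cap U=\{0\}$, so it equals $\R^d$. Hence for $1\le i\le s$ there is $v_i\in\Gamma$ with
\[
\nabla g_i^\top v_i=-1,\qquad\nabla g_0^\top v_i=1,\qquad\nabla g_j^\top v_i=0\quad(j\ne0,i).
\]
Since the slack is at least $m$, there are integers $0\le m_i\le m-a_i$ with $m_1+\dots+m_s=a_0$. Put $m_i$ outliers at $\theta-\delta v_i$, with $\delta>0$ small, and the remaining $m-a_0$ at $\theta$. Then (\textbf{c1}) and (\textbf{c2}) hold.

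Consider a closed halfspace $\{h\ge0\}$ with $h(\theta)=0$. If $N(h)\ge a_0$, it contains $a_0$ observations of $\X$ and the $m-a_0$ outliers at $\theta$. If $N(h)<a_0$, it contains all $m$ outliers, because $v_i\in\Gamma$. This proves (\textbf{c3}), and Lemma 5 applies. \done

The second construction needs no regularity. It rests on K\H{o}nig's theorem, which says that in a finite bipartite graph a largest matching and a smallest vertex cover have the same size. It also uses the fact, familiar from Tverberg partitions, that a point in the convex hulls of $m$ disjoint groups of data has depth at least $m$.

\head{Lemma 7} If a frame of order $2$ has cost at most $m$, where $m<\kappa$, then $m$ outliers suffice.

\head{Proof} Put $w=a_1+a_2-m$. By \eqref{cost}, $w\le m-a_0$. By \eqref{merge}, $|A_1\cup A_2|>m$, so $k:=w-|A_1\cap A_2|$ is positive.

For $\tau\in[0,1]$, let $h_\tau=(1-\tau)g_1+\tau g_2$. At $x\in A_1\setminus A_2$, we have $h_\tau(x)>0$ exactly for $\tau$ in an interval $[0,\tau_x)$. At $x'\in A_2\setminus A_1$, we have $h_\tau(x')>0$ exactly for $\tau$ in an interval $(\tau_{x'},1]$. Join $x$ to $x'$ when $\tau_{x'}<\tau_x$. In that case every $h_\tau$ is positive at $x$ or at $x'$. By the minimax theorem, the segment $[x,x']$ then meets the wedge $W=\{g_1>0,\ g_2>0\}$.

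We claim that this graph has a matching of size $k$. If not, it has a vertex cover of size less than $k$. Adding $A_1\cap A_2$ to it gives a set $S$ with $|S|<w$. No edge remains outside $S$, so some $\tau\in[0,1]$ is at least every remaining $\tau_x$ and at most every remaining $\tau_{x'}$. Then $h_\tau\le0$ on $\X\setminus S$, and $N(h_\tau)<m-a_0$.

By Farkas' lemma, $\sum\alpha_jf_j+\sum\beta_ig_i=1$ with nonnegative coefficients. The term $\beta_1g_1+\beta_2g_2$ is a nonnegative combination of $h_\tau$ and a single $g_i$ with $i\in\{1,2\}$. So the $d$ classes
\[
\{f_0,g_0,h_\tau\},\ \{g_i\},\ \{f_1\},\dots,\{f_{d-2}\}
\]
cover $\R^d$, and Lemma 1(ii) gives $\kappa\le m$. This contradiction proves the claim.

Split $A_1\cup A_2$ into the $k$ matched pairs and singletons. There are $|A_1\cup A_2|-k=m$ groups. Choose a point $q_t$ in the convex hull of group $t$, taking $q_t\in W$ for a pair. Exactly $a_i$ of these points have $g_i>0$, for $i=1,2$, and exactly $w$ lie in $W$. Let $b_t$ be the least positive number among $g_1(q_t)$ and $g_2(q_t)$.

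Let $y$ be remote, and choose $v$ with $\nabla g_1^\top v=\nabla g_2^\top v=1$. For $0<\delta<\min_tb_t$, put
\[
\theta=y+\delta v,\qquad Y_t=\frac{b_t\theta-\delta q_t}{b_t-\delta}\quad(1\le t\le m).
\]
These points tend to $y$ as $\delta\to0$. Since $\theta\in[q_t,Y_t]$, any halfspace containing $\theta$ contains $Y_t$ or an observation of group $t$. This gives (\textbf{c3}).

For $i=1,2$ we have $g_i(Y_t)=\delta\,(b_t-g_i(q_t))/(b_t-\delta)$. This is positive exactly when $g_i(q_t)\le0$, which gives (\textbf{c1}). If $q_t\notin W$, one of $g_1(Y_t),g_2(Y_t)$ is zero and the other is positive, so $g_0(Y_t)<0$. As $w\le m-a_0$, condition (\textbf{c2}) holds too, and Lemma 5 applies. \done

\head{Lemma 8} If $\nu<\kappa$, then
\begin{itemize}
\item[(i)] $\kappa\le(2-2/d)\,\nu$;
\item[(ii)] some hyperplane contains more than $\kappa/d$ observations;
\item[(iii)] $\X$ is not in general position.
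\end{itemize}

\head{Proof} Take a frame of cost $\nu$. The average of $a_0,\dots,a_s$ is at most $s\nu/(s+1)\le(1-1/d)\nu$.

(i) Apply \eqref{merge} to the two smallest of the $a_i$.

(ii) Let $a_i$ be the smallest, and let $b$ be the number of observations on $\{g_i=0\}$. Adding a small positive constant to $g_i$ turns the fan into a cover of $\R^d$ with at most $d$ members. Lemma 1(ii) gives $\kappa\le\max\{\nu,a_i+b\}$. Hence $b\ge\kappa-(1-1/d)\nu>\kappa/d$.

(iii) Suppose that $\X$ is in general position. By (i), $\nu+1\le\kappa\le(2-2/d)\nu$, so $\nu\ge2$. Therefore $\sum_i(\nu-a_i)\ge2$. Put $K_i=\conv(\X\setminus A_i)$ and $K=K_0\cap\dots\cap K_s$. Then $K\subset L\cap\{f_0\le0\}$, so $f_1,\dots,f_{d-s}$ cover $K$.

If $K\ne\emptyset$, choose $i$ with $|A_i|<\nu$. The set $K$ lies in $K_i\cap\{g_i=0\}$. By general position, this is a simplex whose vertices are the observations outside $A_i$ on that hyperplane. Choose a vertex whose barycentric coordinate is not identically zero on $K$, and add it to $A_i$. The new $K$ is the part of the old one on which that coordinate vanishes. So it is empty or has smaller dimension.

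We can do this twice while keeping all $|A_i|\le\nu$. Afterwards $K$ is empty or has dimension at most $d-s-2$. By Helly's theorem, at most $d-s-1$ of the $f_j$ cover it, and we make each of them a class. The complement of each $K_i$ is covered by finitely many functions that are nonpositive on $K_i$, and we make these one class. In total, at most $d$ classes cover $\R^d$. Lemma 1(ii) gives $\kappa\le\nu$, a contradiction. \done

We can now state the main result.

\head{Theorem 1} Let $\X$ be any data set of size $n$ in $\R^d$, $d\ge2$, and let the outliers be arbitrary. Then
\begin{equation}\label{bounds}
\frac{d}{2d-2}\,\kappa\ \le\ \min\{\kappa,\nu\}\ \le\ m^*\ \le\ \kappa.
\end{equation}
Suppose further that one of the following holds:
\begin{itemize}
\item[(\textbf{A})] the support of $\X$ is regular, the multiplicities being arbitrary;
\item[(\textbf{B})] $d\le3$;
\item[(\textbf{C})] $\X$ is in general position, or no hyperplane contains more than $\kappa/d$ observations.
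\end{itemize}
Then $m$ outliers suffice if and only if $m\ge\min\{\kappa,\nu\}$, and so
\begin{equation}\label{formula}
\varepsilon(T^*,\X)=\frac{\min\{\kappa,\nu\}}{n+\min\{\kappa,\nu\}}.
\end{equation}
In case (\textbf{C}), and for all data when $d=2$, this equals $\kappa/(n+\kappa)$.

\head{Proof} The three inequalities in \eqref{bounds} follow from Lemmas 8(i), 4 and 2, respectively. By Lemma 4, no $m<\min\{\kappa,\nu\}$ suffices. By Lemma 2, every $m\ge\kappa$ does. It remains to treat $\nu\le m<\kappa$. In case (\textbf{A}), apply Lemma 6. When $d=3$ every frame has order $2$, so Lemma 7 applies. When $d=2$ this range of $m$ is empty by definition, and in case (\textbf{C}) it is empty by Lemma 8. \done

\head{Remark 3.1} Case (\textbf{C}) contains Theorem 1 of LZW. Lemma 1(i) gives $\kappa\ge n/d$, so their formula also holds whenever each hyperplane carries at most $n/d^2$ observations. The lower bounds in \eqref{bounds} hold for every rule that selects a deepest point.

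\medskip
When the data take $d+1$ affinely independent values, as the indicator coding of a categorical variable does, \eqref{formula} has a closed form.

\head{Proposition 1} Let $\X$ consist of the vertices of a $d$-simplex with multiplicities $1\le n_0\le\dots\le n_d$. Then $\kappa=\max\{n_d,\,n_0+n_1\}$, and
\[
m^*=\max\left\{n_d,\ \min_{1\le s\le d-1}\left\lceil\frac{n_0+\dots+n_s}{s}\right\rceil\right\}.
\]

\head{Proof} Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates. Putting $\lambda_0$ and $\lambda_1$ in one class gives $\kappa\le\max\{n_d,n_0+n_1\}$. Conversely, by Lemma 1(i), $d$ functions with counts at most $\kappa$ cover the vertices. One of them is positive at two vertices, so equality holds. This accounts for the term $s=1$.

For $2\le s\le d-1$, take $g_i=\lambda_i$ for $1\le i\le s$ and $g_0=-g_1-\dots-g_s$. Take $f_0=\lambda_0$ and $f_j=\lambda_{s+j}$ for $j\ge1$. This frame has cost $\max\{n_d,\lceil(n_0+\dots+n_s)/s\rceil\}$.

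Now consider any frame of order $s$ and cost $m<\kappa$. Its $d+1$ classes cover the vertices, so $m\ge n_d$, and hence $m<n_0+n_1$. Each class thus covers exactly one vertex, and different classes cover different vertices. It follows that $sm\ge a_0+\dots+a_s\ge n_0+\dots+n_s$. So the displayed expression equals $\min\{\kappa,\nu\}$. Lemma 3 and case (\textbf{A}) finish the proof. \done

\head{Remark 3.2} The constant in \eqref{bounds} is sharp in every dimension. For an integer $r\ge1$, take $n_0=\dots=n_{d-1}=(d-1)r$ and $n_d=dr$. Then $\kappa=(2d-2)r$ and $m^*=dr$. The FSBP is $1/(d+1)$, whereas the projection formula gives $(2d-2)/(d^2+2d-2)$.

\medskip
The example from the introduction can be checked by hand. Let each of $(0,0,0)$, $P=(1,0,0)$, $Q=(0,1,0)$ and $(0,0,1)$ occur twice. Here $\kappa=4$, so three outliers at one location cannot cause breakdown. For $R\ge1$, add instead
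\[
Y_1=(\tfrac12,0,3R),\qquad Y_2=(0,\tfrac12,3R),\qquad Y_3=(0,0,6R).
\]
The functions $x$, $y$, $z-6R(x+y)$ and $1-x-y-z$ cover $\R^3$. Each is positive at no more than three of the eleven points, so the maximal depth is at most $3$. The point $(\frac13,\frac13,2R)$ lies in the convex hulls of $\{Y_1,Q\}$, $\{Y_2,P\}$ and $\{Y_3,P,Q\}$, and these groups can use distinct copies of $P$ and $Q$. This point is therefore deepest. By the centroid inequality, the third coordinate of $T^*$ is at least $R/2$.

\section{Concluding remarks}

For all data, the projection number $\kappa$ of LZW measures resistance to outliers at a single location. The breakdown point can be smaller, because ties may let several halfspaces meeting along a common flat share the outliers. The number $\nu$ measures this second route to breakdown.

Theorem 1 also applies to replacement contamination, since replacing $m$ observations amounts to adding $m$ points to a subsample of size $n-m$. Conditions (\textbf{A}) and (\textbf{B}), and general position, pass to subsamples. Under any of them, $m<n$ replacements cause breakdown exactly when some subsample of size $n-m$ has $\min\{\kappa,\nu\}\le m$.

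We have not proved \eqref{formula} for every data set. The remaining case is that $d\ge4$, the support is not regular, $\nu<\kappa$, and every frame of least cost has order at least $3$. There we have only the bounds \eqref{bounds}, and we do not know whether $m^*$ can exceed $\nu$.

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. \emph{Ann. Statist.} \textbf{30}, 1737--1759.

Dai, X. and Lopez-Pintado, S. (2023). Tukey's depth for object data. \emph{J. Amer. Statist. Assoc.} \textbf{118}. arXiv:2109.00493.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} \textbf{20}, 1803--1827.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, Belmont.

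Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} \textbf{49}, 263--265.

Liu, X., Luo, S. and Zuo, Y. (2016). The limit of finite sample breakdown point of Tukey's halfspace median for general data. arXiv:1604.07104.

Liu, X., Zuo, Y. and Wang, Q. (2016). Finite sample breakdown point of Tukey's halfspace median. arXiv:1604.07039.

Rousseeuw, P. J. and Ruts, I. (1999). The depth function of a population distribution. \emph{Metrika} \textbf{49}, 213--244.

Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians, Vancouver}, vol.~2, 523--531.

Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median work? arXiv:2001.07805.

\endgroup
\end{document}
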